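# SECTIONS OF THE LIMITING REGIONS OF ATTRACTION IN ROBUST RECEDING HORIZON CONTROL: A COMPLETE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines what the region of attraction of a robust receding horizon controller can become as its horizon grows, for linear discrete-time systems with rational polytopic data and the usual linear-quadratic terminal conditions. We consider three nested sets: the limiting region for affine feedback policies, the limiting region for arbitrary feedback policies, and the maximal robust controlled invariant set. Their sections through the origin are characterized jointly. The interiors of the first two sections can be any bounded open convex neighbourhoods of the origin that an algorithm can enumerate from inside. The third can be any compact convex neighbourhood that an algorithm can enumerate from outside. Inclusion is the only relation among them. Consequently, no algorithm approximates any of the three regions within any fixed factor, and for one fixed system no computable rule selects a horizon that recovers a prescribed fraction of the limit. The systems constructed satisfy the terminal invariance condition with no margin. This is unavoidable, since any margin forces geometric convergence.

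**Keywords:** Robust Control, Predictive Control, Affine Feedback Policies, Invariant Sets, Computability

## 1. INTRODUCTION

This paper describes the sets of initial states that robust receding horizon control (RHC) can stabilize when the horizon is allowed to be arbitrarily long. We treat linear systems with rational polytopic constraint and disturbance sets, and give a necessary and sufficient condition for a triple of convex sets to occur as sections, through the origin, of the three regions that a designer would compare.

Goulart and Kerrigan (2006) minimize an expected quadratic cost over affine feedback policies, using the convex parameterization of (Ben-Tal *et al.*, 2004; Goulart *et al.*, 2006). They prove input-to-state stability with region of attraction equal to the feasible set $X_N$ for horizon $N$. Their example plots the growth of $X_N$ towards a limit $X_\infty$. They also observe that the region may be smaller than the one obtained from arbitrary policies (Scokaert and Mayne, 1998), whose limit we call $Y_\infty$. Both limits lie in the maximal robust controlled invariant set $C_\infty$ (Bertsekas, 1972). One would like to know what these sets look like, how they are related, and how long a horizon is needed to come close to them.

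Each $X_N$ is a computable polytope, so $X_\infty$ can be enumerated from inside. The same holds for $Y_\infty$, while $C_\infty$ can be enumerated from outside. Our main result, Theorem 12, shows that these facts and the inclusions $X_\infty\subseteq Y_\infty\subseteq C_\infty$ are the *only* restrictions on the sections of the three sets (on their interiors, for the first two). Every triple that they permit is realized exactly, by a single system with a two-dimensional disturbance. Interval constraints on individual states and inputs suffice. It follows that none of the regions, nor the loss due to affine policies, can be estimated by an algorithm within any fixed factor. The construction uses a terminal set that is invariant with no margin, as the standard assumption allows. Proposition 4 shows that a margin excludes this behaviour.

Earlier work on these regions has mostly sought convergent approximations. They are available without disturbances (Schulze Darup and Mönnigmann, 2014), under contractivity conditions (Blanchini, 1994; Liu and Ozay, 2022), or after a small change in the constraints (Rungger and Tabuada, 2017). The known negative results concern decision problems (Blondel and Tsitsiklis, 2000). Reachability with polytopic inputs is as hard as the Positivity Problem (Fijalkow *et al.*, 2019), and checking control invariance of a polytope given by inequalities is coNP-complete (Villanueva and Houska, 2026). Global stability of linear predictive control (Löfberg, 2026) and the existence of polyhedral invariants for programs with linear arithmetic (Monniaux, 2026) are undecidable. A hard decision problem does not prevent a set from being approximated, and does not identify the sets that occur. Non-computable basins of attraction are known for nonlinear systems (Zhong, 2009). The model for our statement is the theorem of Hochman and Meyerovitch (2010), which characterizes the entropies of multidimensional shifts of finite type by computability alone.

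Several ingredients of the proof are classical: counter machines (Minsky, 1967) and their simulation by piecewise linear recurrences (Siegelmann and Sontag, 1995), complementarity problems solvable by linear programming (Mangasarian, 1976), and polyhedral descriptions of disjunctions and products (Balas, 1998; McCormick, 1976). The main step is to make the disturbance act as an auditor, in the spirit of interactive proofs with small verifiers (Condon and Lipton, 1989). The controller moves the state in small steps and claims a price for each. If challenged, it must justify the price by a finite certificate. Linearity lets an affine policy answer any number of challenges at once.

*Notation:* A polytope is *rational* if its vertices are. For a set $S$, $\operatorname{int}S$ is its interior, $\operatorname{conv}S$ its convex hull, and $S^\circ:=\{\pi \mid \pi'\rho\le1,\ \forall\rho\in S\}$ its polar. For $S\subseteq\mathbb R^n$ and $d\le n$, the *section* of $S$ is $S|_d:=\{\rho\in\mathbb R^d\mid(\rho,0)\in S\}$. The entrywise positive part of $z$ is $(z)_+$, and $\mathbf 1$ is a vector of ones. A *path* of $\Gamma\subseteq\mathbb R^k\times\mathbb R^k$ is a sequence with $(y_t,y_{t+1})\in\Gamma$ at every step.

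## 2. DEFINITIONS AND STANDING ASSUMPTIONS

We study the system

$$x^+=Ax+Bu+w,\qquad (x,u)\in Z,\qquad w\in W, \tag{1}$$

with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. An *instance* consists of:

- rational matrices $A,B$, with $(A,B)$ stabilizable, and rational weights $Q,R\succ0$;
- rational polytopes $Z$ and $X_f$, each with the origin in its interior;
- a rational polytope $W$ with the origin in its relative interior.

Every instance is required to satisfy the terminal condition of (Goulart and Kerrigan, 2006):

**A1 (Terminal Condition)** With $K$ the linear-quadratic optimal gain for $(A,B,Q,R)$,

$$(x,Kx)\in Z\ \ \forall x\in X_f,\qquad (A+BK)X_f+W\subseteq X_f. \tag{2}$$

The distribution of the disturbance affects the expected cost but not the regions studied here.

A *policy* specifies each input $u_t$ as a function of $w_0,\dots,w_{t-1}$. It is *affine* if all these functions are affine. It is *safe from $x$* if the trajectory with $x_0=x$ satisfies $(x_t,u_t)\in Z$ for all $t\ge0$ and all disturbance sequences in $W$. It is *$N$-admissible from $x$* if these constraints hold for $t<N$ and, in addition, $x_N\in X_f$ for all disturbance sequences.

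By (2), an $N$-admissible policy becomes a safe one when it is continued with $u_t=Kx_t$ for $t\ge N$. The continuation preserves affinity.

## 3. LIMITING REGIONS OF ATTRACTION

Let $X_N$ be the set of states from which some affine policy is $N$-admissible. It is the region of attraction of the expected value RHC law (Goulart and Kerrigan, 2006, Thm. 13). Let $Y_N$ be the corresponding set for arbitrary policies, and let $C_\infty$ be the set of states from which some policy is safe. By **A1** the sequences $X_N$ and $Y_N$ increase, and

$$X_f\subseteq X_\infty:=\bigcup_{N\ge1}X_N\ \subseteq\ Y_\infty:=\bigcup_{N\ge1}Y_N\ \subseteq\ C_\infty. \tag{3}$$

The origin is therefore interior to all three regions.

*Definition 1. (Enumerable Convex Sets).* A set $S\subset\mathbb R^d$ is *inner enumerable* if it is a bounded open convex neighbourhood of the origin and an algorithm can list its rational points. It is *outer enumerable* if it is a compact neighbourhood of the origin of the form

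$$S=\{\rho\mid g_j'\rho\le1,\ j=1,2,\dots\} \tag{4}$$

for a computable sequence of rational vectors $g_j$.

If $S$ is inner enumerable, then $S^\circ$ is outer enumerable, with the rational points of $S$ as the $g_j$. In that case $\rho\in S$ if and only if $\max_{\pi\in S^\circ}\pi'\rho<1$.

*Example 2.* The closed Euclidean unit ball is outer enumerable and its interior is inner enumerable. For a less regular example, let $\mathcal H\subset\{1,2,\dots\}$ be the halting set and put

$$\omega:=1+\sum_{j\in\mathcal H}4^{-j}. \tag{5}$$

This number is the limit of an increasing computable sequence of rationals. It is not computable, since its digits determine $\mathcal H$. The interval $(-\omega,\omega)$ is inner enumerable, and $[\omega-5,\,5-\omega]$ is outer enumerable.

*Proposition 3. (Necessary Conditions).* For every instance and every $d\le n$, the sets $\operatorname{int}(X_\infty|_d)$ and $\operatorname{int}(Y_\infty|_d)$ are inner enumerable, and $C_\infty|_d$ is outer enumerable.

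**PROOF.** The set $X_N$ is obtained by imposing the constraints at the vertices of $W^N$ and projecting out the policy parameters. The set $Y_N$ is obtained from $X_f$ by $N$ applications of the map

$$S\mapsto\{x\mid \exists u:\ (x,u)\in Z,\ Ax+Bu+W\subseteq S\}.$$

Both are rational polytopes that can be computed from $N$. A rational point $\rho$ lies in $\operatorname{int}(X_\infty|_d)$ exactly when $(1+1/j)\rho\in X_N|_d$ for some $j$ and $N$. Such points can be listed, and the same argument applies to $Y_\infty$.

Iterating the same map from $\mathbb R^n$ gives rational polytopes whose intersection is $C_\infty$, since $Z$ is compact (Bertsekas, 1972). Each contains $X_f$, so the facets of its section can be written as in (4). □

The next result identifies the situation in which the regions can be computed. Its proof adapts the standard use of contractive sets; compare (Blanchini, 1994; Liu and Ozay, 2022).

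*Proposition 4. (Terminal Margin).* Suppose that $(A+BK)X_f+W\subseteq(1-\delta)X_f$ for some $\delta\in(0,1)$. Choose $\beta\ge1$ such that $(x,u)\in Z$ implies $x\in\beta X_f$, and put $\mu:=\delta/\beta$. Then

$$\big(1-(1-\mu)^N\big)X_\infty\subseteq X_N,\qquad \big(1-(1-\mu)^N\big)C_\infty\subseteq Y_N .$$

**PROOF.** Let $(x_t,u_t)$ be generated by a safe policy. Define $q_0:=0$ and

$$q_{t+1}:=(1-\mu)\big((A+BK)q_t+w_t\big)+\mu x_{t+1}.$$

Since $(1-\mu)(1-\delta)+\mu\beta\le1$, induction gives $q_t\in X_f$. With $\varepsilon_t:=(1-\mu)^{N-t}$, put

$$(\tilde x_t,\tilde u_t):=(1-\varepsilon_t)(x_t,u_t)+\varepsilon_t(q_t,Kq_t),\qquad 0\le t\le N.$$

These pairs lie in $Z$, and direct substitution shows that they obey the dynamics in (1). Moreover $\tilde x_0=(1-\varepsilon_0)x_0$ and $\tilde x_N=q_N\in X_f$. The new policy is affine if the original one is. □

Assumption **A1** allows $\delta=0$. The rest of the paper shows that Proposition 3 is then the whole truth.

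## 4. PRELIMINARY RESULTS

We first show that a single polytope can test, over infinite time, membership of any outer enumerable set. For $\pi\in\mathbb R^d$ write $\iota(\pi):=(1,1,\pi,0)\in\mathbb R^k$.

*Lemma 5. (Verifier).* For every $d$ there is an integer $k$ with the following property. For every outer enumerable $D\subset\mathbb R^d$ there is a rational polytope $\Gamma\subset\mathbb R^k\times\mathbb R^k$ such that:

1. both $y$ and $y^+$ have first entry $1$ whenever $(y,y^+)\in\Gamma$;
2. an infinite path of $\Gamma$ starts at $\iota(\pi)$ if and only if $\pi\in D$.

The polytope can be computed from a program for the vectors $g_j$ in (4) and a rational $\Lambda$ with $D\subseteq[-\Lambda,\Lambda]^d$.

**PROOF.** *Step 1: instructions.* Consider a scalar register $z$ and the following finite set of instructions:

- *digit* $\delta\in\{-1,0,1\}^{d+1}$: $z^+=\big(z+\delta'(\pi,1)\big)/2$;
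- *check*: require $z\le0$, and set $z^+=0$;
- *wait*: $z^+=z$.

Clearing denominators, write $g_j'\pi\le1$ as $\eta'(\pi,1)\le0$ with $\eta$ an integer vector. Expand $\eta=\sum_{l=0}^{L-1}2^l\delta_l$ in digits. Starting from $z=0$, the digits $\delta_0,\dots,\delta_{L-1}$ produce $z=2^{-L}\eta'(\pi,1)$, so a subsequent check tests the $j$th inequality. Call this block of instructions $\mathcal B_j$. If $\|\pi\|_\infty\le\Lambda$, then $|z|\le d\Lambda+1$ throughout.

*Step 2: a recurrence that issues the instructions.* Counter machines are computationally universal (Minsky, 1967). Hence there is a machine, depending only on $d$ and with states labelled by instructions, that behaves as follows. Started with a code for the program in one counter, it runs forever, and the labels it visits spell $\mathcal B_1,\mathcal B_2,\dots$ once the waits are deleted.

Each state is either an *update* or a *branch*. An update $p$ adds $\kappa_{pj}\in\{-1,0,1\}$ to each counter $n_j$, keeping it nonnegative, and has one successor. A branch tests one counter for zero and has two successors. By inserting waits we arrange that:

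- the initial state is an update;
- each branch has a single predecessor, which is an update with zero increments;
- the two successors of a branch are distinct updates with no other predecessor.

Let $s_i\in\{0,1\}$ indicate that the current state is $i$, and put $\chi_{ij}:=s_i2^{-n_j}$. For a branch $i$, let $o_i$ equal $s_i$ if the tested counter is zero, and $0$ otherwise. If all predecessors $p$ of a state $i$ are updates, then

$$s_i^+=\sum_ps_p,\qquad \chi_{ij}^+=\sum_p2^{-\kappa_{pj}}\chi_{pj}.$$

Suppose that $i$ is a branch testing counter $j_0$, with predecessor $p$, zero successor $i_0$ and nonzero successor $i_1$. Then

$$o_i^+=(2\chi_{pj_0}-s_p)_+,\qquad s_{i_0}^+=o_i,\qquad s_{i_1}^+=s_i-o_i,$$
$$\chi_{i_0j}^+=(\chi_{ij}+o_i-s_i)_+,\qquad \chi_{i_1j}^+=(\chi_{ij}-o_i)_+ .$$

The vector $\zeta:=(s,\chi,o)$, whose dimension we denote by $e_0$, thus has entries in $[0,1]$ and evolves according to

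$$\zeta_{t+1}=(E\zeta_t)_+, \tag{6}$$

where $E$ and the initial vector $\zeta_0$ are rational.

*Step 3: linear constraints that force (6).* Choose a rational $\beta\in(0,\tfrac12]$ with $\beta\|E'\|_\infty\le\tfrac14$. With $\zeta_0$ fixed, consider infinite sequences $\zeta_t\in[0,1]^{e_0}$, $p_t\in[0,2]^{e_0}$ and $\gamma_t\in[0,2e_0]$ satisfying

$$\sigma_t:=\zeta_{t+1}-E\zeta_t\ge0,\qquad q_t:=\mathbf 1+\beta E'p_{t+1}-p_t\ge0,\qquad \gamma_t=\mathbf 1'\zeta_{t+1}+\beta\gamma_{t+1}, \tag{7}$$

together with the initial condition

$$\gamma_0=p_0'E\zeta_0. \tag{8}$$

All these conditions are linear. From the definitions of $\sigma_t$ and $q_t$,

$$p_t'\sigma_t+q_t'\zeta_{t+1}=\mathbf 1'\zeta_{t+1}-p_t'E\zeta_t+\beta p_{t+1}'E\zeta_{t+1}.$$

Multiplying by $\beta^t$ and summing, and using boundedness, we obtain

$$\sum_{t\ge0}\beta^t\big(p_t'\sigma_t+q_t'\zeta_{t+1}\big)=\gamma_0-p_0'E\zeta_0. \tag{9}$$

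Under (8), every term on the left vanishes. Since $p_t+q_t\ge\tfrac12\mathbf 1$, in each entry either $\sigma_t$ or $\zeta_{t+1}$ is zero. This is (6).

Conversely, take the solution of (6). Let $\Theta_t$ be the diagonal $0$–$1$ matrix marking the positive entries of $\zeta_{t+1}$. The equations $p_t=\Theta_t(\mathbf 1+\beta E'p_{t+1})$ have a solution with entries in $[0,2]$, because their right-hand side is a contraction on the set of such sequences. Put $\gamma_t:=\sum_{j\ge0}\beta^j\mathbf 1'\zeta_{t+j+1}$. Then (7) holds and the left side of (9) vanishes, which gives (8).

*Step 4: the polytope.* Let $\mathcal P_i$ be the polytope of tuples $(\pi,z,\pi^+,z^+)$ that obey the instruction labelling state $i$ and satisfy

$$\pi^+=\pi,\qquad \|\pi\|_\infty\le\Lambda,\qquad |z|,|z^+|\le d\Lambda+1.$$

Let $\mathcal P$ be the convex hull of the sets $\{s^{(i)}\}\times\mathcal P_i$, where $s^{(i)}$ is the $i$th unit vector. The face of $\mathcal P$ on which $s=s^{(i)}$ is $\{s^{(i)}\}\times\mathcal P_i$.

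Write $y=(1,f,\pi,z,\zeta,p,\gamma)$, and define two polytopes of pairs $(y,y^+)$.

- $\Gamma^{\rm run}$ is given by $f=f^+=0$, one step of (7) with the stated bounds, and $(s,\pi,z,\pi^+,z^+)\in\mathcal P$.
- $\Gamma^{\rm start}$ consists of the pairs $y=\iota(\pi)$, $y^+=(1,0,\pi,0,\zeta_0,p,p'E\zeta_0)$ with $\|\pi\|_\infty\le\Lambda$ and $p\in[0,2]^{e_0}$.

Put $\Gamma:=\operatorname{conv}(\Gamma^{\rm start}\cup\Gamma^{\rm run})$. These two sets are the faces $f=1$ and $f=0$ of $\Gamma$, and $f^+=0$ on all of $\Gamma$. A path from $\iota(\pi)$ therefore takes one step in $\Gamma^{\rm start}$ and all later steps in $\Gamma^{\rm run}$.

By Step 3, an infinite path follows the machine, so it executes every block $\mathcal B_j$. Conversely, the run of the machine gives such a path whenever $\|\pi\|_\infty\le\Lambda$ and all checks succeed. Both conditions hold exactly when $\pi\in D$. □

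Duality turns this infinite test into finite certificates for the inequalities that hold strictly on $D$.

*Lemma 6. (Certificates).* Let $D$ and $\Gamma$ be as in Lemma 5, and let $\gamma>\max_{\pi\in D}\pi'\rho$. There are vectors $f_0,f_1,\dots\in\mathbb R^k$, only finitely many of them nonzero, such that

$$f_0'\iota(\pi)=\gamma-\rho'\pi\quad\forall\pi\in\mathbb R^d,\qquad f_{t+1}'y^+\le f_t'y\quad\forall(y,y^+)\in\Gamma,\ \forall t\ge0. \tag{10}$$

**PROOF.** Let $D_T$ be the set of $\pi$ for which a path with $T$ steps starts at $\iota(\pi)$. These sets are compact and decreasing. Their intersection is $D$, by Lemma 5 and compactness of $\Gamma$. Hence $\gamma-\rho'\pi\ge0$ on $D_T$ for some $T\ge1$.

Consider the linear program that minimizes $\gamma-\rho'\pi$ over $\pi\in\mathbb R^d$ and $(y_t,y_t^+)\in\Gamma$, $0\le t<T$, subject to $y_0=\iota(\pi)$ and $y_t=y_{t-1}^+$. It is feasible and its value is nonnegative. By duality there are multipliers $v_0,\dots,v_{T-1}$ such that, with $v_T:=0$,

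$$\gamma-\rho'\pi-v_0'\iota(\pi)+\sum_{t<T}\big(v_t'y_t-v_{t+1}'y_t^+\big)\ge0$$

for all $\pi$ and all $(y_t,y_t^+)\in\Gamma$. It follows that $\gamma-\rho'\pi-v_0'\iota(\pi)$ is a constant $\kappa$, and that $\kappa+\sum_{t<T}m_t\ge0$, where $m_t:=\min_\Gamma(v_t'y-v_{t+1}'y^+)$.

Obtain $f_0$ by adding $\kappa$ to the first entry of $v_0$. For $1\le t<T$, obtain $f_t$ by subtracting $m_t+\dots+m_{T-1}$ from the first entry of $v_t$. Put $f_t:=0$ for $t\ge T$. Property 1 of Lemma 5 now gives (10). □

## 5. A SYSTEM WITH PRESCRIBED REGIONS

Fix sets $S_1\subseteq S_2\subseteq S_3\subset\mathbb R^d$, with $S_1,S_2$ inner enumerable and $S_3$ outer enumerable. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the verifiers of $S_1^\circ$, $S_2^\circ$ and $S_3$, respectively. Let $C\ge1$ be a rational bound on the absolute values of all entries of all their points. In particular, $\|\iota(\pi)\|_\infty\le C$ whenever $\pi$ lies in one of these three sets.

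Define linear maps $c$, $h$ and $\hat\iota$ by

$$\alpha'\iota(\pi)=c(\alpha)-h(\alpha)'\pi,\qquad \hat\iota(\rho,\ell):=(\ell,\ell,\rho,0).$$

Write the cone generated by $\Gamma_3$ as $\mathcal G=\{(y,y^+)\mid H(y,y^+)\le0\}$, with $H$ a rational linear map.

The state and input are

$$x=(\xi,e),\qquad \xi=(\rho,\lambda,r,\alpha_1,\alpha_2,a_1,a_2,b),\qquad u=(\xi^+,\nu_1,\nu_2,\nu_3,\ell).$$

Here $\rho\in\mathbb R^d$, $e\in\mathbb R^2$, the variables $\lambda,r,\ell$ are scalars, and the remaining blocks lie in $\mathbb R^k$. The next value of $\xi$ is the first block of $u$, and the next value of $e$ is the disturbance. Thus

$$A=0,\qquad W=\{0\}\times[-1,1]^2 .$$

We identify $w_t$ with $e_{t+1}$. Note that $\xi_t$ is fixed before $e_t$ is revealed. Put

$$\theta:=\frac{1+e^{(1)}}2,\qquad \varphi:=\frac{1+e^{(2)}}2,\qquad \tau:=r+\theta,\qquad \Delta:=\big\|\big(H(b+\nu_3,\,2b^+)\big)_+\big\|_\infty .$$

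The set $Z$ is defined by $\|e\|_\infty\le1$, $\|(\xi,u)\|_\infty\le2C$ and

$$\|\nu_1\|_\infty\le\theta,\qquad \|\nu_1-\alpha_1\|_\infty\le1-\theta, \tag{11a}$$

$$\|\nu_2\|_\infty\le\min\{\theta,1-\varphi\},\qquad \|\nu_2-\alpha_2\|_\infty\le1-\theta+\varphi, \tag{11b}$$

$$(a_i^+)'y^+\le(a_i+\nu_i)'y+\varphi\qquad\forall(y,y^+)\in\Gamma_i,\ i=1,2, \tag{11c}$$

$$\|a_1\|_1+\|a_2\|_1\le\tau,\qquad r^+\le\tau/2, \tag{11d}$$

$$\|\nu_3\|_\infty\le C\varphi,\qquad \|\nu_3-\hat\iota(\rho,\ell)\|_\infty\le C(1-\varphi),\qquad \ell\le\lambda+2\tau, \tag{11e}$$

$$\lambda^+\le\lambda+\tau-c(\alpha_1+\alpha_2)-C\|\rho^+-\rho+h(\alpha_1+\alpha_2)\|_1-C\|a_1\|_1-C\|a_2\|_1-\Delta. \tag{11f}$$

*Remark 7.* The variable $\lambda$ is a budget. It is supplied by $\tau$, which provides at most one unit in total if $\xi_0=(\rho_0,0)$, $e_0=0$ and $\theta_t=0$ for $t\ge1$. A *claim* $\alpha_i$ moves $\rho$ by $-h(\alpha_i)$ at the price $c(\alpha_i)$. The disturbance can challenge a claim by copying it into the *account* $a_i$, where it must be cleared by a certificate. Using the second account requires a product of two disturbances, which an affine policy cannot form. Finally, $b$ runs the verifier of $S_3$, and so tests any state that the controller holds indefinitely.

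*Proposition 8.* The set $Z$ is a rational polytope with the origin in its interior. For all weights $Q,R\succ0$, the terminal set $X_f:=\{x\mid(x,0)\in Z\}$ satisfies **A1**.

**PROOF.** It suffices to impose (11c) at the vertices of $\Gamma_i$. Each constraint then bounds a convex piecewise linear function with rational coefficients. At the origin $\theta=\varphi=\tau=\tfrac12$, and all the inequalities are strict.

Since $A=0$, the optimal gain is $K=0$, and (2) reduces to $X_f\times\{0\}\subseteq Z$ and $W\subseteq X_f$. The second inclusion holds because (11) is satisfied when $\xi=0$, $u=0$ and $\theta,\varphi\in[0,1]$. □

In the remainder of this section $X_f$ may be any terminal set satisfying **A1**. The initial state is $x_0=(\rho_0,0)$, so that $\theta_0=\varphi_0=\tau_0=\tfrac12$.

*Proposition 9. (Inner Bounds).* $S_1\subseteq X_\infty|_d$, $\ S_2\subseteq Y_\infty|_d$ and $S_3\subseteq C_\infty|_d$.

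**PROOF.** Let $\rho_0\in S_3$, and let $y_0,y_1,\dots$ be an infinite path of $\Gamma_3$ from $\iota(\rho_0)$. Given $\gamma\in(0,1)$ and numbers $m_t\in[0,1]$ with $m_0=0$, put

$$\rho_t=(1-m_t)\rho_0,\qquad \lambda_t=1-2^{-t}-\gamma m_t,\qquad \ell_t=1-m_t,\qquad r_{t+1}=\tau_t/2,$$

$$\nu_{3,t}=\varphi_t\ell_t\,y_0,\qquad b_t=\sum_{s=0}^{t-1}\varphi_s\ell_s2^{s-t}y_{t-s}. \tag{12}$$

These choices give

$$\tau_t=2^{-t-1}+\sum_{s=1}^t2^{s-t}\theta_s\le2. \tag{13}$$

Condition (11e) holds, because $\hat\iota(\rho_t,\ell_t)=\ell_ty_0$ and $\lambda_t+2\tau_t\ge1-\gamma m_t\ge\ell_t$. Also $\Delta_t=0$, because

$$(b_t+\nu_{3,t},\,2b_{t+1})=\sum_{s=0}^t\varphi_s\ell_s2^{s-t}(y_{t-s},y_{t-s+1})\in\mathcal G .$$

All the variables in (12) are bounded by $C$.

Take $m_t\equiv0$, and set $\alpha_i=a_i=\nu_i=0$ for $i=1,2$. Then (11a)–(11d) hold, and (11f) reduces to $2^{-t-1}\le\tau_t$. This policy is safe, so $\rho_0\in C_\infty|_d$.

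Now let $\rho_0\in S_i$ with $i\in\{1,2\}$. Choose $\gamma<1$ with $\gamma>\max_{\pi\in S_i^\circ}\pi'\rho_0$, and let $f_t$ be the certificate of Lemma 6 for $\Gamma_i$. Then $c(f_0)=\gamma$ and $h(f_0)=\rho_0$. Choose an integer $J$ so large that

$$C\|f_t\|_1/J\le2^{-t}\qquad\forall t\ge0. \tag{14}$$

Let $\psi_t:=\theta_t$ if $i=1$, and $\psi_t:=\theta_t(1-\varphi_t)$ if $i=2$. Keep the variables of the other account at zero. Put $\alpha_{i,t}=f_0/J$ for $1\le t\le J$ and $\alpha_{i,t}=0$ otherwise, and set

$$m_t=\frac{\min\{(t-1)_+,J\}}J,\qquad \nu_{i,t}=\psi_t\alpha_{i,t},\qquad a_{i,t}=\frac1J\sum_{s=1}^{\min\{J,\,t-1\}}\psi_sf_{t-s}.$$

We check the remaining constraints.

- Conditions (11a) and (11b) hold because $\|\alpha_{i,t}\|_\infty\le1$ by (14).
- The pair $(a_{i,t}+\nu_{i,t},\,a_{i,t+1})$ is a nonnegative combination of pairs $(f_j,f_{j+1})$. Hence (10) gives (11c).
- Since $\psi_s\le\theta_s$, (13) and (14) give $C\|a_{i,t}\|_1\le\tau_t-2^{-t-1}$. This proves (11d) and the bound on $a_{i,t}$ in the definition of $Z$.
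- We have $\rho_{t+1}-\rho_t=-h(\alpha_{i,t})$ and $\lambda_{t+1}-\lambda_t=2^{-t-1}-c(\alpha_{i,t})$. Together with the previous estimate, this proves (11f).

For all sufficiently large $t$, the variables $\rho_t,\ell_t,\alpha_{i,t},a_{i,t}$ vanish. Moreover $b_t\to0$ uniformly in the disturbances, and $\lambda_t\to1-\gamma>0$. At a large time $N-1$, change the input so that $\xi_N=0$. Only $r_N$, $\lambda_N$ and $b_N$ are affected. Condition (11d) still holds, and (11f) becomes

$$0\le\lambda_{N-1}+\tau_{N-1}-\big\|\big(H(b_{N-1},0)\big)_+\big\|_\infty,$$

which is true for large $N$. Then $x_N\in W\subseteq X_f$, so the policy is $N$-admissible. When $i=1$, every input is an affine function of the past disturbances. □

For the reverse inclusions we show that no safe policy can profit from a false claim.

*Lemma 10. (Audit).* Fix a policy that is safe from $(\rho_0,0)$. Let $\pi\in S_2^\circ$, or let the policy be affine and $\pi\in S_1^\circ$. Then, along every trajectory, $\Phi_t:=\lambda_t-\pi'\rho_t$ satisfies

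$$\Phi_{t+1}\le\Phi_t+\tau_t-\Delta_t\qquad\forall t\ge0. \tag{15}$$

**PROOF.** We first prove that

$$\alpha_{i,t}'\,\iota(\pi)\ge-C\|a_{i,t}\|_1,\qquad i=1,2. \tag{16}$$

This is trivial at $t=0$, so let $t\ge1$.

Suppose that $\pi\in S_i^\circ$, and let $y_0,y_1,\dots$ be an infinite path of $\Gamma_i$ from $\iota(\pi)$. Keep $e_1,\dots,e_{t-1}$, and hence $\xi_t$, unchanged. Replace the later disturbances by

$$(\theta_t,\varphi_t)=(1,0),\qquad (\theta_s,\varphi_s)=(0,0)\quad\text{for }s>t.$$

On the new trajectory, (11a) and (11b) force $\nu_{i,t}=\alpha_{i,t}$ and $\nu_{i,s}=0$ for $s>t$. By (11c),

$$(a_{i,t}+\alpha_{i,t})'y_0\ \ge\ a_{i,t+1}'y_1\ \ge\ a_{i,t+2}'y_2\ \ge\ \cdots .$$

By (11d), $0\le\tau_{s+1}\le\tau_s/2$ for $s\ge t$, and so $a_{i,s}\to0$. The path is bounded, so $(a_{i,t}+\alpha_{i,t})'\iota(\pi)\ge0$. This implies (16).

Since $S_2^\circ\subseteq S_1^\circ$, only the case of $i=2$ and an affine policy remains. With the earlier disturbances fixed, $\nu_{2,t}$ is an affine function of $(\theta_t,\varphi_t)\in[0,1]^2$. By (11b) it vanishes at $(0,0)$, $(0,1)$ and $(1,1)$. It therefore vanishes at $(1,0)$, where it equals $\alpha_{2,t}$. Thus $\alpha_{2,t}=0$, and (16) holds.

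Finally, (11f) and $\|\pi\|_\infty\le C$ give

$$\Phi_{t+1}-\Phi_t\le\tau_t-\Delta_t-\sum_{i=1}^2\big(\alpha_{i,t}'\,\iota(\pi)+C\|a_{i,t}\|_1\big),$$

and (15) follows from (16). □

*Proposition 11. (Outer Bounds).* $X_\infty|_d\subseteq S_1$, $\ Y_\infty|_d\subseteq S_2$ and $C_\infty|_d\subseteq S_3$.

**PROOF.** Throughout the proof we take $\theta_t=0$ for $t\ge1$. Then (11d) gives $0\le\tau_t\le2^{-t-1}$.

Let $\rho_0\in Y_N|_d$, and continue an $N$-admissible policy with $u=Kx=0$. The resulting policy is safe and has $\xi_{N+1}=0$. Summing (15) over $0\le t\le N$ gives

$$\pi'\rho_0\le1-2^{-N-1}\qquad\forall\pi\in S_2^\circ.$$

Hence $\rho_0\in S_2$. If the policy is affine, the same bound holds for all $\pi\in S_1^\circ$, and so $\rho_0\in S_1$.

Now let $\rho_0\in C_\infty|_d$, and fix a safe policy and a vector $\pi\in S_3^\circ\subseteq S_2^\circ$. For $t\ge1$, take $\varphi_t=1$ if $t$ is a perfect square and $\varphi_t=0$ otherwise. The sequence $\Phi_t$ is bounded, so (15) yields

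$$\Phi_t\le1-\pi'\rho_0\quad\forall t,\qquad \Delta_t\to0. \tag{17}$$

By compactness of $Z$ and a diagonal argument, there are perfect squares $t_j\to\infty$ such that $(x_{t_j+s},u_{t_j+s})$ converges for every $s\in\mathbb Z$. Mark the limits with a star. By (11e),

$$\nu_{3,s}^*=0\ \ (s\ne0),\qquad \nu_{3,0}^*=\hat\iota(\rho_0^*,\ell_0^*),\qquad \ell_0^*\le\lambda_0^* .$$

By (17), $(b_s^*+\nu_{3,s}^*,\,2b_{s+1}^*)\in\mathcal G$ for all $s\in\mathbb Z$.

Every element of $\mathcal G$ is a nonnegative multiple of a point of $\Gamma_3$, and the multiplier is the first entry of either component. The first entry of $b_{-s}^*$ is therefore $2^s$ times that of $b_0^*$, for all $s\ge0$. Boundedness forces this entry to be zero, and hence $b_0^*=0$. It follows that

$$\hat\iota(\rho_0^*,\ell_0^*),\quad 2b_1^*,\quad 4b_2^*,\quad 8b_3^*,\ \dots$$

is a path of $\mathcal G$ whose first entries all equal $\ell_0^*\ge0$.

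If $\ell_0^*=0$, then $\rho_0^*=0$. Otherwise, division by $\ell_0^*$ gives an infinite path of $\Gamma_3$, and $\rho_0^*/\ell_0^*\in S_3$ by Lemma 5. In both cases $\pi'\rho_0^*\le\ell_0^*\le\lambda_0^*$, so $\lim_j\Phi_{t_j}\ge0$. By (17), $\pi'\rho_0\le1$. Since $\pi\in S_3^\circ$ was arbitrary, $\rho_0\in S_3^{\circ\circ}=S_3$. □

## 6. CHARACTERIZATION OF THE LIMITING REGIONS

The necessary conditions of Section 3 and the construction of Section 5 combine to give the main result.

*Theorem 12. (Characterization).* For sets $S_1,S_2,S_3\subset\mathbb R^d$, the following are equivalent.

1. There is an instance satisfying **A1**, of some dimension $n\ge d$, for which
$$\operatorname{int}(X_\infty|_d)=S_1,\qquad \operatorname{int}(Y_\infty|_d)=S_2,\qquad C_\infty|_d=S_3.$$
2. The sets $S_1$ and $S_2$ are inner enumerable, $S_3$ is outer enumerable, and $S_1\subseteq S_2\subseteq S_3$.

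If 2 holds, the instance can be chosen with $A=0$, a two-dimensional disturbance set, and state and input dimensions that depend only on $d$, so that

$$X_\infty|_d=S_1,\qquad Y_\infty|_d=S_2,\qquad C_\infty|_d=S_3$$

for all weights and all terminal sets satisfying **A1**. This instance can be computed from programs enumerating the three sets and a rational bound on $S_1^\circ$ and $S_3$.

**PROOF.** Proposition 3 and (3) show that 1 implies 2. Propositions 8, 9 and 11 give the converse and the exact equalities. The dimensions depend only on $d$ and $k$, and $k$ depends only on $d$. Lemma 5 and the definition of $Z$ are effective, and a bound on $S_1^\circ$ also bounds $S_2^\circ$. □

In particular, polytopic data can produce a Euclidean ball as a section of all three regions, up to the boundary. The region lost by restricting to affine policies can also be prescribed freely, and $Y_\infty$ need not be dense in $C_\infty$. None of this depends on the use of mixed state and input constraints.

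*Corollary 13. (Interval Constraints).* The equivalence in Theorem 12 remains true if $Z$ is required to be a product of intervals.

**PROOF.** Take the instance of Section 5 and write $Z=\{(x,u)\mid Fx+Gu\le\mathbf 1\}$. Let the rational number $\Lambda$ bound the absolute values of all entries of $x$, $u$ and $Fx+Gu$ on $Z$. Add states with dynamics $z^+=u$ and $s^+=Fx+Gu$. Constrain each entry of $s$ to $[-\Lambda,1]$, and each entry of $x$, $z$ and $u$ to $[-\Lambda,\Lambda]$. As terminal set, use the product of $X_f$ with the intervals for $z$ and $s$.

The new constraints at time $t+1$ enforce $(x_t,u_t)\in Z$. Starting from $z=0$ and $s=0$, the admissible and safe policies are therefore unchanged, and so are the three sections.

In the coordinates $(x,z,s-Gz)$, the dynamics map $(x,u,w)$ to $(Bu+w,\,u,\,Fx)$. Choose $Q=I$ in these coordinates. The Riccati equation is then solved by $\operatorname{diag}(I+F'F,I,I)$, and the optimal gain is zero. Condition (2) holds because $Fx\le\mathbf 1$ on $X_f$. □

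We conclude with the consequences for computation. For a region $S$, let $\operatorname{rad}S:=\sup S|_1$ be its extent along the first coordinate axis. The origin is interior to each region, so approximating a region within a multiplicative factor approximates this number within the same factor.

*Corollary 14. (No Approximation).* Fix $\kappa>1$. No algorithm, given an instance satisfying **A1**, returns a rational number within a factor $\kappa$ of $\operatorname{rad}X_\infty$. The same is true of $\operatorname{rad}Y_\infty$, of $\operatorname{rad}C_\infty$, and of the ratio $\operatorname{rad}Y_\infty/\operatorname{rad}X_\infty$.

**PROOF.** We may take $\kappa$ rational, and we use $d=1$. Given a Turing machine, put $s:=\kappa^3$ if it halts and $s:=1$ otherwise. By simulating the machine one can enumerate $(-s,s)$ from inside and $[-\kappa^3/s,\,\kappa^3/s]$ from outside. Apply Theorem 12 to the following triples.

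- For $X_\infty$ and $Y_\infty$: $S_1=S_2=(-s,s)$ and $S_3=[-\kappa^3,\kappa^3]$.
- For $C_\infty$: $S_1=S_2=(-1,1)$ and $S_3=[-\kappa^3/s,\,\kappa^3/s]$.
- For the ratio: $S_1=(-s,s)$, $S_2=(-\kappa^3,\kappa^3)$ and $S_3=[-\kappa^3,\kappa^3]$.

In each case the quantity to be estimated is either $1$ or $\kappa^3$. An estimate within a factor $\kappa$ would decide whether the machine halts. □

*Corollary 15. (No Horizon Rule).* There is a single instance satisfying **A1** with both of the following properties.

1. No computable function $N(\cdot)$ satisfies $(1-1/j)X_\infty\subseteq X_{N(j)}$ for all $j\ge1$. The same holds with $Y$ in place of $X$.
2. No computable sequence of rational polytopes contained in $C_\infty$ covers $\operatorname{int}C_\infty$.

**PROOF.** With $\omega$ as in (5), apply Theorem 12 to $S_1=S_2=(-\omega,\omega)$ and $S_3=[\omega-5,\,5-\omega]$. If the function in 1 existed, the computable rationals $\operatorname{rad}X_{N(j)}$, or $\operatorname{rad}Y_{N(j)}$, would approximate $\omega$ with error at most $2/j$. The polytopes in 2 would give computable lower bounds converging to $5-\omega$, and hence computable upper bounds converging to $\omega$. Since $\omega$ is also approximable from below, it would be computable in either case, which is false. □

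*Remark 16.* Property 2 shows that the constraint modifications in (Rungger and Tabuada, 2017) cannot be dispensed with in general, even for polytopic data. On the other hand, replacing $W$ by $(1-\delta)W$ in the system of Section 5 gives the margin required by Proposition 4, for any $\delta\in(0,1)$. The limiting regions can thus change discontinuously as the disturbance reaches the largest size that the terminal controller tolerates.

## 7. CONCLUSIONS

For linear systems with rational polytopic data and the standard terminal condition, we have characterized the sections through the origin of the limiting regions for affine and for arbitrary policies, up to their boundaries, together with those of the maximal robust controlled invariant set. Apart from being nested, they are restricted only by enumerability. A strict terminal margin gives geometric convergence of the finite horizon regions. Without one, no algorithm can approximate the regions or choose a sufficient horizon in general.

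The construction uses a state dimension much larger than that of the section, and a disturbance set that is not full-dimensional. We have not determined the smallest dimension in which this behaviour occurs, nor which limiting regions arise from perturbations to a fixed feedback gain.
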